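# Calibrating the Gibbs posterior at every multivariate quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs posterior for a multivariate quantile has the correct asymptotic covariance only if the Hessian of the risk equals the learning rate times the covariance of the score. We ask for which norms and which distributions this can happen at all quantile levels. A single learning rate calibrates every level if and only if, after a linear change of coordinates, the norm is $\ell_1$ and the data have pairwise independent logistic coordinates with a common scale. If asymmetric norms are allowed, the only further solutions come from products of simplices and multivariate logistic blocks. Calibration up to a constant factor is possible exactly for polyhedral norms. Finally, for the $\ell_r$-norms with $1<r<\infty$ and $r\ne2$, in dimension at least two, no distribution can be calibrated at every level, even if each level has its own learning rate. No moment or symmetry conditions are assumed.

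*Keywords and phrases:* generalized information equality; geometric quantile; learning rate; logistic distribution; polytope.

## 1 Introduction

Much of the appeal of the geometric quantiles of Chaudhuri (1996) is that they come in a family, indexed by a level $u$ in an open ball, which describes a distribution from its center to its extremes. Each member minimizes an expected loss built from a norm, so each has a Gibbs posterior (Bissiri et al. 2016). Bhattacharya and Martin (2022) developed this posterior for the $\ell_r$-norms, $1<r<\infty$, and proved that it is asymptotically Gaussian. They pointed out that its covariance generally differs from that of the sample quantile. They also noted that the learning rate can remove the difference under the *generalized information equality* of Chernozhukov and Hong (2003), that is, when the Hessian of the risk is proportional to the covariance of the score. At one level this is not unusual. It happens, for example, at the spatial median of a spherically symmetric distribution.

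The literature on learning rates has concentrated on one fixed target. Syring and Martin (2019) tune the rate by the bootstrap, while Lyddon et al. (2019), Onizuka (2026), and Luo and Cacicedo Germano (2026) match the two covariances as closely as a scalar allows. Winter et al. (2023) show that a single rate can be inadequate in principal component analysis. For the whole family of quantiles, the only characterization we know of is the elementary one on the real line. With the check loss and density $p$, the correct rate at the $\tau$th quantile $q_\tau$ is $p(q_\tau)/\{\tau(1-\tau)\}$ (e.g., Luo and Cacicedo Germano 2026, Proposition S2.1). So every level can be calibrated separately, and one rate serves for all levels exactly when the distribution is logistic.

Is there a norm, and a distribution, in higher dimensions for which every quantile is calibrated? Here we treat both as unknowns. After some background in Section 2, we give three results in Section 3. The first says that a common learning rate can be correct up to a constant factor precisely when the norm is polyhedral. The second lists all the cases in which a common rate is exactly correct. The third shows that, for $\ell_r$-norms with $1<r<\infty$ and $r\neq2$, tuning each level separately can never remove the mismatch at all levels. Examples are given in Section 4, some remaining questions in Section 5, and the proofs in the Appendix.

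## 2 Background

### 2.1 Multivariate quantiles

Let $K\subset\mathbb R^d$ be compact and convex with non-empty interior, and let
$$h(y)=h_K(y)=\max_{v\in K}\langle v,y\rangle$$
be its support function. Write $K^y$ for the face on which the maximum is attained. This face is the subdifferential of $h$ at $y$, and it is the single point $\nabla h(y)$ for almost all $y$. If $K=-K$, then $h$ is a norm with dual unit ball $K$, and every norm arises in this way.

For a level $u$ in the interior of $K$, the $u$-quantile of $X\sim P$ minimizes the expectation of
$$\ell_\theta(x)=h(\theta-x)-h(-x)-\langle u,\theta\rangle ;$$
see Chaudhuri (1996) and Koltchinskii (1997). For $h=\|\cdot\|_r$ this is the loss of Bhattacharya and Martin, up to a term free of $\theta$. Define
$$R(\theta)=E\{h(\theta-X)-h(-X)\},\qquad S_\theta=\nabla h(\theta-X),$$
$$F(\theta)=\nabla R(\theta)=ES_\theta,\qquad V(\theta)=\nabla^2R(\theta),\qquad C(\theta)=\operatorname{Cov}(S_\theta).$$

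**Assumption 1.** $P$ has a Lebesgue density $p$, the function $R$ is twice continuously differentiable, and $V(\theta)$ is positive definite for every $\theta\in\mathbb R^d$.

This is the usual regularity condition for a Gaussian limit, imposed at every point. It holds for all $K$ if, for example, $p$ is positive and continuously differentiable with an integrable gradient. Under Assumption 1, $F$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $K$, and the $u$-quantile is $F^{-1}(u)$. Thus "at every level" means "at every $\theta$."

The functions $R$ and $F$ also appear in work on randomly perturbed optimizers (Berthet et al. 2020). For a simplex with Gumbel noise, $F$ is the multinomial logit formula (McFadden 1974; Yellott 1977). That formula supplies the easy half of Theorem 2 below.

### 2.2 Gibbs posterior distributions

Given an iid sample $X_1,\dots,X_n$, a prior $\Pi$, and a learning rate $\omega>0$, the Gibbs posterior for the $u$-quantile $\theta^\star$ is
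$$\Pi_n(d\theta)\propto \exp\Big\{-\omega\sum_{i=1}^n\ell_\theta(X_i)\Big\}\,\Pi(d\theta).$$
Bhattacharya and Martin show that it is approximately $\mathsf N_d\{\hat\theta_n,(n\omega V)^{-1}\}$, whereas the sample quantile $\hat\theta_n$ has asymptotic covariance $n^{-1}V^{-1}CV^{-1}$. Both matrices are evaluated at $\theta^\star$. The local quadratic expansion behind these limits is available for any $K$, because the loss is Lipschitz (van der Vaart 1998, Lemma 19.31).

Consider a linear combination $\langle a,\theta^\star\rangle$. The limiting width of its credible interval, divided by that of the correct confidence interval, is
$$\Big(\frac{b^\top Vb}{\omega\, b^\top Cb}\Big)^{1/2},\qquad b=V^{-1}a. \tag{1}$$
This ratio gives our results their statistical meaning. The results themselves are statements about $V$ and $C$.

## 3 Calibration at every level

### 3.1 Definition

We consider three requirements, each imposed for all $\theta\in\mathbb R^d$:
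$$M^{-1}C(\theta)\preceq V(\theta)\preceq M\,C(\theta)\quad\text{for some constant } M, \tag{B}$$
$$V(\theta)=\omega\, C(\theta)\quad\text{for some constant }\omega>0, \tag{E}$$
$$V(\theta)=\omega(\theta)\,C(\theta)\quad\text{for some function }\omega(\cdot)>0. \tag{L}$$
Condition (E) says that one learning rate makes (1) equal to 1 at all levels and in all directions. Condition (L) allows the rate to depend on the level, and is the generalized information equality at every level. Condition (B) says that one rate keeps (1) bounded away from $0$ and $\infty$. It is equivalent to ask this of level-dependent rates confined to a compact subset of $(0,\infty)$.

### 3.2 A common learning rate

Whether (B) can hold depends only on the shape of $K$.

**Theorem 1.** *There is a distribution satisfying Assumption 1 and* (B) *if and only if $K$ is a polytope. In that case, every distribution whose log-density is concave and Lipschitz on $\mathbb R^d$ satisfies both.*

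*Proof.* See Appendix A.2. ∎

In particular, (B) fails for every distribution when $d\ge2$ and $h=\|\cdot\|_r$ with $1<r<\infty$. If $X$ has finite variance, the proof shows that the upper bound fails. So, with bounded learning rates, there are levels at which some credible intervals are too wide by an arbitrarily large factor.

To describe the exact solutions, let $\Delta_k=\operatorname{conv}(0,\mathbf e_1,\dots,\mathbf e_k)$ be the standard simplex in $\mathbb R^k$. Call a random vector $Y\in\mathbb R^k$ *logistic* if, for some $\mu\in\mathbb R^k$,
$$P(Y_1>y_1,\dots,Y_k>y_k)=\Big(1+\sum_{j=1}^k e^{y_j-\mu_j}\Big)^{-1}. \tag{2}$$
Equivalently, $Y$ has the law of $(\mu_j+Z_0-Z_j)_{j\le k}$, where $Z_0,\dots,Z_k$ are independent standard Gumbel variables. Up to a reflection, this is the distribution of Malik and Abraham (1973). For $k=1$ it is the ordinary logistic with unit scale.

**Theorem 2.** *Under Assumption 1,* (E) *holds with learning rate $\omega$ if and only if there are a vector $v$, an invertible matrix $A$, and positive integers with $k_1+\dots+k_m=d$ such that*
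$$K=v+A(\Delta_{k_1}\times\cdots\times\Delta_{k_m})$$
*and the corresponding $m$ blocks of $\omega A^\top X$ are logistic and pairwise independent.*

*In particular, if $h$ is a norm, then* (E) *holds if and only if $h(y)=\|By\|_1$ for an invertible matrix $B$ and the coordinates of $2\omega BX$ are logistic and pairwise independent.*

*Proof.* See Appendix A.3. ∎

Two comments may help in reading the theorem.

- Condition (E) involves only the first two moments of the score. It nevertheless determines the shape of $K$ and the joint law of any two blocks. Dependence among three or more blocks remains free; see Example 2.
- The main step is the planar case. There (E) forces $p=\det V/\operatorname{area}(K)$, so that $F$ carries $P$ to the uniform distribution on $K$. In other words, the geometric quantiles must also be optimal transport quantiles in the sense of Chernozhukov et al. (2017), with this reference measure. This gives a lower bound on $p$ that only triangles and parallelograms can accommodate.

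### 3.3 Level-dependent learning rates

When $d=1$, condition (L) is automatic. In higher dimensions it is very restrictive.

**Theorem 3.** *Let $d\ge2$ and $h=\|\cdot\|_r$ with $1<r<\infty$. If Assumption 1 and* (L) *hold, then $r=2$. Moreover, $X$ has finite fourth moments, and the orthogonal projection $Y$ of $X-EX$ on any hyperplane through the origin satisfies*
$$\operatorname{Cov}(Y)=\sigma^2I_{d-1},\qquad E\|Y\|_2^4=(d-1)(d+3)\sigma^4 \tag{3}$$
*for some $\sigma>0$.*

*Proof.* See Appendix A.4. ∎

A Gaussian $Y$ with covariance $\sigma^2I_{d-1}$ has $E\|Y\|_2^4=(d-1)(d+1)\sigma^4$. Hence Gaussian data cannot be calibrated at all levels for any $r\in(1,\infty)$.

For $r=1$, the ratio $V_{jj}/C_{jj}$ depends only on $\theta_j$. So (L) implies (E) when $d\ge2$, and Theorem 2 applies.

The proof of Theorem 3 sends the quantile to infinity along a coordinate axis. Expansions of extreme Euclidean quantiles in terms of moments go back to Girard and Stupfler (2017); see also Singha et al. (2026). Here the existence of the moments is deduced from (L).

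## 4 Examples

**Example 1.** Let $d\geq 2$ and $p(x)\propto e^{-\|x\|_2}$. For the Euclidean norm, $V(0)=C(0)=I_d/d$, and the Gibbs posterior for the median with $\omega=1$ is a well-specified Bayesian posterior. Even so, Theorem 1 says that (B) fails. For the same data, (B) holds with the $\ell_1$-norm and with the $\ell_\infty$-norm.

**Example 2.** Let $\lambda$ be the standard logistic density and, for $|\varepsilon|<1$, let
$$p(x)=\Big\{1+\varepsilon\prod_{j=1}^3\tanh(x_j/2)\Big\}\prod_{j=1}^3\lambda(x_j),\qquad x\in\mathbb R^3 .$$
The coordinates are pairwise independent, but not independent if $\varepsilon\ne0$. With the $\ell_1$-norm, $\omega=1/2$ calibrates every quantile.

**Example 3.** Let $h(y)=\max(0,y_1,\dots,y_d)$, and let $X$ have the law (2) with $k=d$, so that its coordinates have correlation $1/2$. The $u$-quantile has coordinates $\mu_j+\log\{u_j/(1-\sum_iu_i)\}$, and there $V=C=\operatorname{diag}(u)-uu^\top$. So $\omega=1$ calibrates every quantile.

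## 5 Concluding remarks

We have found all the norms and distributions for which one learning rate calibrates every multivariate quantile, and all the norms for which it can do so up to a constant. For the $\ell_r$-norms with $1<r<\infty$ and $d\geq2$, neither is possible. A rate tuned at the median therefore cannot be expected to remain appropriate at extreme levels.

Two questions about (L) are not settled here.

- For the Euclidean norm we have only necessary conditions. The rates cannot stay in a compact subset of $(0,\infty)$, by Theorem 1, and (3) must hold. These moment conditions are not contradictory, since the density in Example 1 satisfies them. We do not know whether (L) has a solution.
- For a general polytope in dimension $d\ge2$, we do not know whether (L) implies (E), as it does for the cube.

## A Proofs

Below, $|\cdot|$ is the Euclidean norm, $\lesssim$ denotes inequality up to a positive constant, and $S_{\theta,j}$ is the $j$th coordinate of $S_\theta$.

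### A.1 Preliminary results

The first lemma is used for Theorem 1. Fix a unit vector $a$, let $G=K^a$, and put
$$f(y)=h(a)-\langle a,\nabla h(y)\rangle\ge0,\qquad g(y)=h(y)-h_G(y)\ge0 .$$
The function $g$ is Lipschitz and positively homogeneous. The directional derivative of $h$ at $a$ is $h_G$, and $h_G(a+sb)=h(a)+sh_G(b)$ for $s\ge0$. Hence
$$g(a+sb)=o(s)\quad\text{as } s\downarrow0,\text{ for every } b. \tag{4}$$

**Lemma 1.** *Suppose Assumption 1 holds.*

(a) *If $C\preceq MV$ everywhere, then $E|X|^2<\infty$.*

(b) *If $V\preceq MC$ everywhere, then $Eg(\theta-X)\le\frac M2E\{g(\theta-X)^2\}$ for all $\theta$.*

*Proof.* The function $t\mapsto g(y+ta)=h(y+ta)-th(a)-h_G(y)$ is convex, and it tends to $0$ as $t\to\infty$ by (4). For almost every $y$, its derivative is $-f(y+ta)$ for almost every $t$. So $f(y+ta)$ decreases to $0$, and $\int_0^\infty f(y+ta)\,dt=g(y)$. Also,
$$Ef(\theta+ta-X)=h(a)-\langle a,F(\theta+ta)\rangle=\int_t^\infty a^\top V(\theta+sa)a\,ds. \tag{5}$$
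Integrating over $t>0$ gives
$$Eg(\theta-X)=\int_0^\infty t\,a^\top V(\theta+ta)a\,dt. \tag{6}$$

(a) We have $f(y)\to0$ as $y\to a$, and $f(y)\to w:=h(a)+h(-a)>0$ as $y\to-a$. Since $f$ is homogeneous of degree zero, there are $\delta>0$ and an open cone $U\ni a$ with the following property. If $|x|\le\delta t$, then $f(ta-x)\le w/3$; if $x\in U$ and $|x|\ge2t$, then $f(ta-x)\ge2w/3$. Therefore, for large $t$,
$$P(X\in U,\ |X|\ge2t)\lesssim\operatorname{Var}f(ta-X)=a^\top C(ta)a\le M\,a^\top V(ta)a.$$
The right side is integrable in $t$ by (5). Finitely many such cones cover the sphere, so $E|X|<\infty$. Then (6) is finite at $\theta=0$ for every $a$, and the same display, multiplied by $t$, gives $E|X|^2<\infty$.

(b) We have $a^\top V(\theta+ta)a\le M\,E\{f(\theta+ta-X)^2\}$. Any non-increasing $\phi\ge0$ satisfies
$$\int_0^\infty t\phi(t)^2dt\le\int_0^\infty\phi(t)\int_0^t\phi(s)\,ds\,dt=\tfrac12\Big(\int_0^\infty\phi\Big)^2.$$
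Apply this to $\phi(t)=f(\theta+ta-X)$ in (6). ∎

The next three lemmas are used for Theorem 2. Call a pair $(K,X)$ *exact* if $K$ is a full-dimensional polytope, $X$ has a density, $F$ is continuously differentiable, and $\nabla F=C$. Positive definiteness is not required.

**Lemma 2.** *Let $(K,X)$ be exact. Let $G=v+AG_0$ be a $k$-dimensional face of $K$, possibly $K$ itself, where $k\geq1$, $G_0\subset\mathbb R^k$, and $A$ is a $d\times k$ matrix of rank $k$. Then $(G_0,A^\top X)$ is exact.*

*Proof.* Write $G=K^a$, with $a=0$ if $G=K$. If $h_G$ is differentiable at $y$, then $\nabla h(y+ta)=\nabla h_G(y)$ for all large $t$. So, almost surely,
$$S_{\theta+ta}\to v+A\,\nabla h_{G_0}(A^\top\theta-A^\top X),\qquad t\to\infty.$$
In the identity $F(\theta+b)-F(\theta)=\int_0^1C(\theta+sb)\,b\,ds$, replace $\theta$ by $\theta+ta$ and let $t\to\infty$. Since $A$ is injective and $A^\top$ is onto, the same identity follows for $(G_0,A^\top X)$. The vector $A^\top X$ has a density, so its score covariance is continuous by bounded convergence. The claim follows. ∎

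**Lemma 3.** *The pair $(\Delta_{k_1}\times\dots\times\Delta_{k_m},X)$, where $X$ has a density, is exact if and only if the blocks of $X$ are logistic and pairwise independent.*

*Proof.* First let $m=1$. Then $F_j(\theta)=P(S_\theta=\mathbf e_j)$ and $C=\operatorname{diag}(F)-FF^\top$. Put $F_0=1-\sum_jF_j$, which equals $P(X_j>\theta_j\text{ for all }j)$. Exactness says that $\nabla F_j=F_j(\mathbf e_j-\nabla R)$ for $j\geq1$, and hence that $\nabla F_0=-F_0\nabla R$. Thus
$$F_j=c_je^{\theta_j-R},\qquad F_0=c_0e^{-R}.$$
All the constants are positive, because each of $F_0,F_1,\ldots$ tends to 1 in some direction. Since these functions sum to 1, $F_0$ has the form (2). Conversely, the Gumbel representation of (2) gives $F_j=e^{\theta_j-\mu_j}/(1+\sum_ie^{\theta_i-\mu_i})$, which satisfies $\nabla F=C$.

For general $m$, the $i$th block $S^{(i)}$ of $S_\theta$ depends only on $\theta^{(i)}-X^{(i)}$, so $\nabla F$ is block diagonal. The pair is therefore exact if and only if each block is exact and distinct blocks of $S_\theta$ are uncorrelated for all $\theta$. Pairwise independence implies the latter. Conversely, the indicator that $X^{(i)}>\theta^{(i)}$ coordinatewise is an affine function of $S^{(i)}$. So zero correlation makes the joint survival function of any two blocks factorize. ∎

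**Lemma 4.** *If $d=2$ and $(K,X)$ is exact, then $K$ is a triangle or a parallelogram.*

*Proof.* *Step 1: a formula for the density.* For a field $H$ of symmetric $2\times2$ matrices, define, in the sense of distributions,
$$\mathcal LH=2\partial_1\partial_2H_{12}-\partial_2^2H_{11}-\partial_1^2H_{22}.$$
For a twice continuously differentiable $\varphi$ we have
$$\mathcal L(\nabla^2\varphi)=0,\qquad \mathcal L(\nabla\varphi\nabla\varphi^\top)=2\det\nabla^2\varphi .$$
These follow by direct calculation for smooth $\varphi$, and then by approximation. The second is the familiar very weak form of the Hessian determinant (e.g., Lewicka and Pakzad 2017).

Let $h_\varepsilon$ be the convolution of $h$ with $\mathsf N_2(0,\varepsilon^2I)$. Then $h_\varepsilon=\varepsilon h_1(\cdot/\varepsilon)$, and $\nabla h_1$ is a diffeomorphism onto the interior of $K$. So $\det\nabla^2h_\varepsilon\to\operatorname{area}(K)\,\delta_0$. Since $\nabla h_\varepsilon\to\nabla h$ boundedly and almost everywhere,
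$$\mathcal L(\nabla h\nabla h^\top)=2\operatorname{area}(K)\,\delta_0.$$
Exactness says that $(\nabla h\nabla h^\top)*p=\nabla^2R+\nabla R\nabla R^\top$. Applying $\mathcal L$, and then the Cauchy–Binet formula, we get for almost every $\theta$
$$\operatorname{area}(K)\,p(\theta)=\det C(\theta)=4\sum_{\{v,v',v''\}}\pi_v\pi_{v'}\pi_{v''}\operatorname{area}\{\operatorname{conv}(v,v',v'')\}^2. \tag{7}$$
Here $\pi_v=\pi_v(\theta)=P(S_\theta=v)$, and the sum is over triples of distinct vertices.

*Step 2: a claim about edges.* Call an edge *wide* if the interior angles at its endpoints sum to at least $\pi$. Equivalently, the rays leaving its endpoints along the two neighboring edges do not meet, so the notion is affine invariant. We claim that all the vertices off a wide edge lie on one line parallel to it.

By Lemma 2 we may choose affine coordinates in which the edge is $[0,\mathbf e_2]$, the other neighbor of $0$ is $\mathbf e_1$, and the other neighbor $v$ of $\mathbf e_2$ has $v_1\ge1$. Wideness means that $v_2\ge1$. By convexity, every vertex other than $0$ and $\mathbf e_2$ has first coordinate at least 1. By Lemmas 2 and 3, both coordinates $X_1$ and $X_2$ of $X$ are logistic.

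If $y_1>0$, then neither $0$ nor $\mathbf e_2$ maximizes $\langle\cdot,y\rangle$ over $K$. Indeed, $\mathbf e_1$ does better than both if $y_2\le0$, and $v$ does if $y_2>0$. Therefore
$$1-\pi_0-\pi_{\mathbf e_2}\ge P(X_1<\theta_1)\gtrsim e^{\theta_1},\qquad \theta_1\le0.$$
As $\theta_1\to-\infty$, we have $\pi_0\to P(X_2>\theta_2)$ and $\pi_{\mathbf e_2}\to P(X_2<\theta_2)$, uniformly in $|\theta_2|\le1$. So (7) gives $p(x)\gtrsim e^{x_1}$ almost everywhere on a half-strip $\{x_1\le-T,\ |x_2|\le1\}$.

Suppose that some vertex $w$ has $w_1>1$. Integrate $p(t\mathbf e_1-y)$ over those $y$ in the unit disk that lie in the normal cone of $w$. This shows that $\pi_w(t\mathbf e_1)\gtrsim e^t$ for $t\le-T-1$.

Put $\phi(t)=F_1(t\mathbf e_1)\ge0$, which tends to $0$ as $t\to-\infty$. The variable $S=S_{t\mathbf e_1,1}$ takes values in $\{0\}\cup[1,\infty)$. So, for some $c>0$ and all sufficiently negative $t$,
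$$\phi'=\operatorname{Var}S=\phi(1-\phi)+E\{S(S-1)\}\ge\phi(1-\phi)+ce^t .$$
It follows that
$$\frac{d}{dt}\,\frac{e^{-t}\phi}{1-\phi}=\frac{e^{-t}\{\phi'-\phi(1-\phi)\}}{(1-\phi)^2}\ge c .$$
A non-negative function cannot have derivative at least $c$ on a left half-line. This proves the claim.

*Step 3.* Suppose $K$ has at least four vertices. Its exterior angles sum to $2\pi$, so it has a wide edge. By the claim, $K$ is a quadrilateral with two parallel sides. An edge joining those sides is also wide, so by the claim again, $K$ is a parallelogram. ∎

The last lemma supplies the moments needed for Theorem 3.

**Lemma 5.** *Under the hypotheses of Theorem 3, $E|X|^{2r}<\infty$.*

*Proof.* For large $t$, write
$$q(t)=P(\|X\|_r>t),\qquad z=\min(1,\|X\|_r/t),\qquad m_k=m_k(t)=Ez^k.$$
For $\|a\|_r=1$, let $f(y)=1-\langle a,\nabla h(y)\rangle$. By (L), $a^\top Ca=(a^\top Va)\operatorname{tr}C/\operatorname{tr}V$. So (5) gives
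$$J(a):=\frac1t\int_t^{2t}a^\top C(sa)a\,ds\le Ef(ta-X)\,\sup_{t\le s\le2t}\frac{E|S_{sa}-\nabla h(a)|^2}{t\,V_{22}(sa)}. \tag{8}$$

*A lower bound on $J$.* If $\|x\|_r\ge3s$ and $\langle\nabla h(a),x\rangle\ge0$, then $y=sa-x$ satisfies $\langle\nabla h(a),y\rangle\le\|y\|_r/2$. By compactness and the strict convexity of the $\ell_r$-ball, $f(y)$ is then bounded below by a positive constant that does not depend on $a$. On the other hand, $f(sa-X)\to0$ in probability as $s\to\infty$, uniformly in $a$. Applying this to $a$ and $-a$, we get, uniformly in $a$,
$$q(6t)\lesssim J(a)+J(-a). \tag{9}$$

*Upper bounds on $J$.* By Fatou's lemma for second differences, $V_{22}(\theta)\ge E\,\partial_2^2h(\theta-X)$. With $\bar y_j=|y_j|/\|y\|_r$, the derivatives of $h$ are
$$\partial_jh(y)=\bar y_j^{\,r-1}\operatorname{sign}y_j,\qquad\partial_j^2h(y)=(r-1)\|y\|_r^{-1}\,\bar y_j^{\,r-2}(1-\bar y_j^{\,r}). \tag{10}$$
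For $a=\pm\mathbf e_1$ and $t\le s\le2t$, these formulas give $f(ta-X)\lesssim z^r$ and $|S_{sa}-\nabla h(a)|\lesssim z^{r-1}$. They also give $V_{22}(sa)\gtrsim t^{1-r}$, on restricting $X$ to a bounded set on which $|X_2|$ is bounded away from zero. So
$$J(\pm\mathbf e_1)\lesssim t^{r-2}m_rm_{2r-2}. \tag{11}$$

For $r\ge2$ we also take $a$ proportional to $\pm(\mathbf e_1+\gamma\mathbf e_2)$, where $0<\gamma\le1$, and put $\eta=\gamma^{r-2}$. The following bounds are uniform in $\gamma$. By (10), $\operatorname{tr}\nabla^2h(y)\lesssim\eta+|y-a|^{r-2}$ when $\|y-a\|_r\le1/2$. Since $f(y)=h(a)-h(y)-\langle\nabla h(y),a-y\rangle$, Taylor's theorem gives
$$f(ta-X)\lesssim\eta z^2+z^r,\qquad|S_{sa}-\nabla h(a)|\lesssim\eta z+z^{r-1};$$
both are trivial if $z>1/2$. As $X_2$ has a density, there is an $\varepsilon>0$ with $P(|b-X_2|\ge\varepsilon|b|)\ge3/4$ for all real $b$. Using this with $b=sa_2$, and restricting $X$ to a large ball, we get $V_{22}(sa)\gtrsim\eta/t$ from (10). Hence
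$$J(a)\lesssim(m_2+m_r/\eta)(\eta^2m_2+m_{2r-2}).$$
Choose $\eta=m_r/m_2$, and note that $m_r^2\le m_2m_{2r-2}$ by Cauchy–Schwarz. With (9), this yields
$$q(6t)\lesssim m_2m_{2r-2}\le m_2^2,\qquad r\ge2. \tag{12}$$

*Iteration.* If $E|X|^\alpha<\infty$, then $m_k=O(t^{-\min(k,\alpha)})$. For $r<2$, (9) and (11) then give $q(t)=O(t^{-\min(\alpha+2-r,\,2r)})$.

For $r\ge2$, (12) and $m_2(t)\le36m_2(6t)$ show that $q\lesssim m_2^2=o(m_2)$. Since $(t^2m_2)'=2tq$, the function $t^2m_2$ grows more slowly than any power of $t$. So $q(t)=O(t^{-3})$ and $m_2=O(t^{-2})$. Now (12) gives $q(t)=O(t^{-\min(\alpha+2,\,2r)})$ whenever $E|X|^\alpha<\infty$.

In both cases, iterating from $\alpha=0$ shows that all moments of order less than $2r$ are finite. Then (11) gives $J(\mathbf e_1)=O(t^{-2r})$. So, along some sequence $s\to\infty$, the variables $s^r(1-S_{s\mathbf e_1,1})$ have bounded variances. Their means are bounded too, and they converge to $\frac{r-1}{r}\sum_{j\ge2}|X_j|^r$. By Fatou's lemma, $E|X_j|^{2r}<\infty$ for $j\ge2$. Exchanging coordinates gives the case $j=1$. ∎

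### A.2 Proof of Theorem 1

*Necessity.* Assume (B), and fix a unit vector $a$ and a vector $b$. With $G$ and $g$ as in Lemma 1, we claim that $g(a+sb)=0$ for all small $s>0$.

If not, there are $s_j\downarrow0$ with $g(a+s_jb)>0$. Choose $t_j>0$ so that $\theta_j=t_j(a+s_jb)$ satisfies $g(\theta_j)=1/M$. By (4), $t_js_j\to\infty$.

Fix $y$, let $H=G^b$, and take $v_j\in K^{\theta_j+y}$. For $w\in H$,
$$0\le\langle v_j-w,\theta_j+y\rangle=t_j\langle v_j-w,a\rangle+t_js_j\langle v_j-w,b\rangle+O(1).$$
Dividing by $t_j$ shows that the limit points of $v_j$ lie in $G$. Dropping the first term, which is non-positive, and dividing by $t_js_j$ shows that they lie in $H$. Consequently,
$$h(\theta_j+y)\le h(\theta_j)+\langle v_j,y\rangle\le h(\theta_j)+h_H(y)+o(1),$$
while
$$h_G(\theta_j+y)\ge h_H(\theta_j+y)=h_G(\theta_j)+h_H(y).$$
Thus $\limsup_jg(\theta_j+y)\le1/M$ for every $y$.

Take $x_0$ in the support of $P$, and put $U_j=g(\theta_j+x_0-X)\geq 0$. Then $|U_j-1/M|\lesssim|X-x_0|$, so $\liminf_jEU_j>0$. By Lemma 1(a) and dominated convergence,
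$$EU_j^2\le M^{-1}EU_j+E\{U_j(U_j-M^{-1})_+\}=M^{-1}EU_j+o(1).$$
Lemma 1(b) now gives $EU_j\le\frac12EU_j+o(1)$, a contradiction.

So $h(a+sb)=h(a)+sh_G(b)$ for small $s>0$. By homogeneity and the compactness of the circle, the restriction of $h$ to any two-dimensional subspace is linear on each of finitely many sectors. This restriction is the support function of the orthogonal projection of $K$, which is therefore a polygon. Klee (1959) proved that a convex body is a polytope if all of its two-dimensional projections are polygons. So $K$ is a polytope.

*Sufficiency.* Let $K$ be a polytope and let $\log p$ be concave and Lipschitz. Write $N_v$ for the normal cone at a vertex $v$. For an edge $[v,v']$, let $e=v'-v$ and $N_e=N_v\cap N_{v'}$. The gradient of $h$ jumps by $e$ across $N_e$, so
$$V(\theta)=\sum_ew_e(\theta)\frac{ee^\top}{|e|},\qquad w_e(\theta)=\int_{N_e}p(\theta-y)\,d\mathcal H^{d-1}(y),$$
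where the sum is over edges and $\mathcal H^{d-1}$ is surface measure. The $w_e$ are finite, because log-concave densities decay exponentially. They are also positive and continuous, so Assumption 1 holds. The constants below do not depend on $\theta$ or $a$.

Let $v$ be an endpoint of the edge $e$, and fix $y_0$ in the interior of $N_v$. The prism $N_e+(0,1)y_0$ lies in $N_v$, and $\log p$ is Lipschitz, so $w_e\lesssim P(S_\theta=v)$. Since
$$\langle a,e\rangle^2\le2\langle a,v-F\rangle^2+2\langle a,v'-F\rangle^2,$$
it follows that $a^\top Va\lesssim a^\top Ca$.

For the reverse bound we use Cheeger's inequality for log-concave distributions (Kannan et al. 1995; Bobkov 1999). It states that $P(B)\{1-P(B)\}\le c\int_{\partial B}p\,d\mathcal H^{d-1}$ for finite unions $B$ of polyhedra, with $c$ depending only on $P$. Let $c_0<\dots<c_l$ be the values of $\langle a,\cdot\rangle$ at the vertices, so that
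$$\langle a,S_\theta\rangle=c_0+\sum_{k=1}^l(c_k-c_{k-1})\,1\{\langle a,S_\theta\rangle\ge c_k\}.$$
By Cheeger's inequality, the variance of the $k$th indicator is at most $c\sum_{e\in E_k}w_e$, where $E_k$ is the set of edges with exactly one endpoint in $\{\langle a,\cdot\rangle\ge c_k\}$. Hence
$$a^\top Ca\lesssim\sum_k(c_k-c_{k-1})^2\sum_{e\in E_k}w_e\le\sum_ew_e\langle a,e\rangle^2\lesssim a^\top Va .$$
This proves (B). ∎

### A.3 Proof of Theorem 2

Replacing $X$ by $\omega X$, we may take $\omega=1$. Sufficiency follows from Lemmas 2 and 3.

For necessity, Theorem 1 shows that $K$ is a polytope, so $(K,X)$ is exact. It is enough to show that $K$ is an affine image of a product of simplices, since Lemmas 2 and 3 then identify the distribution. This is trivial for $d=1$, so let $d\ge2$. By Lemmas 2 and 4, every two-dimensional face of $K$ is a triangle or a parallelogram.

*Step 1: what the two-dimensional faces say about $X$.* Fix a vertex, and let $\mathcal E$ be the set of edge vectors leaving it. Call distinct $e,f\in\mathcal E$ *adjacent* if they lie in a common two-dimensional face. Write $e\sim f$ if that face is a triangle, and $e\perp f$ if it is a parallelogram. By Lemmas 2 and 3, the pair $(\langle e,X\rangle,\langle f,X\rangle)$ is bivariate logistic in the first case, and has independent logistic coordinates in the second.

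Since $\mathcal E$ spans $\mathbb R^d$ and $X$ has a density,
$$[y,y']=3\pi^{-2}\operatorname{Cov}(\langle y,X\rangle,\langle y',X\rangle)$$
is an inner product. For it, every edge has length 1, $[e,f]=1/2$ if $e\sim f$, and $[e,f]=0$ if $e\perp f$.

Next consider the convex set $D=\{y:E\exp(-\langle y,X\rangle)<\infty\}$. A standard Gumbel variable $Z$ has $E\exp(sZ)<\infty$ exactly when $s<1$. So
$$se+tf\in D\iff\begin{cases}s<1,\ t<1,\ s+t>-1,&\text{if } e\sim f,\\ |s|<1,\ |t|<1,&\text{if } e\perp f.\end{cases} \tag{13}$$
Thus $0$ is interior to $D$, and $\pm e$ are boundary points for every $e\in\mathcal E$. Choose a linear functional $\xi_e$ with $\xi_e(e)=1$ and $\xi_e\le1$ on the closure $\bar D$. We need two consequences of (13).

(i) If $f$ is adjacent to $e$, then $\xi_e(f)=0$. This is because $e\pm f/2\in\bar D$.

(ii) Let $\zeta$ be any linear functional with $\zeta(e)=1$ and $\zeta\ge-1$ on $\bar D$. Then $\zeta(f)=1$ if $f\sim e$, because $-e\pm(f-e)/2\in\bar D$. Also $\zeta(f)=0$ if $f\perp e$, because $-e\pm f/2\in\bar D$.

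*Step 2: any two edges at a vertex are adjacent.* The elements of $\mathcal E$ generate the extreme rays of a pointed cone. A polytope is contained in the cone generated by the edges at any one vertex (Ziegler 1995, Lemma 3.6). Applying this to the vertex figure and using (i), we can write each $e'\in\mathcal E$ as
$$e'=\xi_e(e')\,e+\sum_{f\text{ adjacent to }e}b_ff,\qquad b_f\ge0. \tag{14}$$
If $e'\ne e$ is not adjacent to $e$, then $\xi_e(e')<0$, since otherwise $e'$ would not be extreme. So $\xi_e\le0$ on $\mathcal E\setminus\{e\}$, with equality exactly at the edges adjacent to $e$. Also $\xi_e(e')\ge-1$, because $-e'\in\bar D$.

Suppose that distinct $e$ and $e'$ are not adjacent. Put $\alpha=-\xi_e(e')$ and $\beta=-\xi_{e'}(e)$, which both lie in $(0,1]$. Applying $\xi_{e'}$ to (14) gives
$$1-\alpha\beta=\sum_fb_f\,\xi_{e'}(f)\le0 .$$
Hence $\alpha=\beta=1$, and every $f$ with $b_f>0$ is adjacent to $e'$ as well as to $e$.

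The functional $-\xi_e$ now satisfies the hypotheses of (ii) at $e'$. It vanishes at each such $f$, so $f\perp e'$. In the same way, $-\xi_{e'}$ shows that $f\perp e$. By (14),
$$[e+e',e+e']=\sum_fb_f\,[e+e',f]=0 .$$
So $e'=-e$, which is impossible at a vertex. Thus all pairs are adjacent and, by (i), $\mathcal E$ is a basis of $\mathbb R^d$.

*Step 3: the product structure.* Let $e,f,f'\in\mathcal E$ be distinct, with $e\sim f$ and $f\sim f'$. Take a functional $\zeta$ as in (ii) at $e$; one exists because $-e$ is a boundary point of $D$. Then $\zeta(f)=1$, so (ii) applies at $f$ and gives $\zeta(f')=1$. This rules out $e\perp f'$, so $e\sim f'$. Hence $\mathcal E$ splits into classes $\mathcal E_1,\dots,\mathcal E_m$, with $\sim$ inside classes and $\perp$ between them.

Let $v$ be the chosen vertex, and put
$$K'=v+\sum_{i=1}^m\operatorname{conv}(\{0\}\cup\mathcal E_i).$$
For the inner product $[\cdot,\cdot]$, this is an orthogonal product of regular simplices. In both $K$ and $K'$, each vertex has $d$ edges, and any two of them span an equilateral triangle or a square. So, in both polytopes, the edge vectors at the far end of an edge $e$ are
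$$-e\quad\text{and}\quad f-2[e,f]\,e,$$
where $f$ runs over the other edge vectors at its near end. The two polytopes share the vertex $v$ and its edges, and their graphs are connected. They therefore have the same vertices, and $K=K'$.

Finally, a product of simplices is centrally symmetric only if every factor is a segment. So if $K=-K$, then $K=A[-\frac12,\frac12]^d$ and $h(y)=\|By\|_1$ with $B=A^\top/2$. ∎

### A.4 Proof of Theorem 3

For $y\in\mathbb R^{d-1}$, put
$$W=y-(X_2,\dots,X_d),\qquad N=\|W\|_r^r,\qquad \psi_j=|W_j|^{r-1}\operatorname{sign}W_j,\qquad H(y)=EN/r .$$
Then $H>0$, $\nabla H=E\psi$, and $H(y)\to\infty$ as $|y|\to\infty$.

*Step 1: the limit along an axis.* For $s>0$, let $R_t(s,y)=t^{r-1}\{R(ts,y)-ts\}$. Then $\nabla R_t=ET_t$, where, with $\theta=(ts,y)$,
$$T_t=\big(t^r(S_{\theta,1}-1),\ t^{r-1}S_{\theta,2},\dots,t^{r-1}S_{\theta,d}\big).$$
Condition (L) becomes $\nabla^2R_t=\omega_t\operatorname{Cov}(T_t)$, with $\omega_t(s,y)=t^{1-r}\omega(ts,y)$. By (10), as $t\to\infty$,
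$$T_t\to T=\Big(-\frac{r-1}{r}s^{-r}N,\ s^{1-r}\psi\Big)\quad\text{and}\quad|T_t|\lesssim(1+|X|)^r,$$
locally uniformly in $(s,y)$. By Lemma 5, the means and covariances converge locally uniformly. Note that $ET=\nabla R_\infty$ for $R_\infty(s,y)=s^{1-r}H(y)$.

The positive semidefinite fields $\nabla^2R_t$ converge as distributions, and hence vaguely as measures, to $\nabla^2R_\infty$. The matrix $\operatorname{Cov}(T)$ is continuous, and its diagonal entries are positive because $X$ has a density. So the measures $\omega_t\,ds\,dy$ are locally bounded, and a subsequence converges vaguely to a measure $\nu$ with
$$\nabla^2R_\infty=\operatorname{Cov}(T)\,\nu .$$
The $(1,1)$ entry on the left is the positive continuous function $r(r-1)s^{-r-1}H(y)$. Hence $\nu$ has a positive continuous density, and $H$ is twice continuously differentiable. Write $1/\rho(y)$ for this density at $s=1$. The entries of the last display then read
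$$\operatorname{Var}N=\frac{r^3}{r-1}\,\rho H,\qquad\operatorname{Cov}(N,\psi)=r\rho\,\nabla H,\qquad\operatorname{Cov}(\psi)=\rho\,\nabla^2H. \tag{15}$$

Since $\nabla\operatorname{Var}N=2r\operatorname{Cov}(N,\psi)$, the first two equations give $\nabla\log(\rho H)=\frac{2(r-1)}{r}\nabla\log H$. That is,
$$\rho=cH^{1-2/r}\quad\text{for some }c>0. \tag{16}$$

*Step 2: $d\ge3$.* In the equation $\operatorname{Var}\psi_j=\rho\,\partial_j^2H$, both $\operatorname{Var}\psi_j>0$ and $\partial_j^2H$ depend only on $y_j$. Hence so does $\rho$. This holds for two different indices $j$, so $\rho$ is constant, and (16) forces $r=2$.

*Step 3: $d=2$.* By (15), $H''>0$ and
$$E(N\psi)=rH'(H+\rho),\qquad E\psi^2=H'^2+\rho H''.$$
Now $N\psi=|W|^{2r-1}\operatorname{sign}W$, so $\{E(N\psi)\}'=(2r-1)E\psi^2$. Substituting, and using $r\rho'=(r-2)\rho H'/H$ from (16), we obtain
$$H''\,\{rH-(r-1)\rho\}=H'^2\,\{r-1-(r-2)\rho/H\}. \tag{17}$$
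Let $y_0$ minimize $H$. Then (17) gives $\rho/H=r/(r-1)$ at $y_0$, so the brace on the right equals $1/(r-1)$ there.

By (16), the brace on the left is a smooth function of $H$. It vanishes at $H(y_0)$, where its derivative is $r-(r-2)=2$. So, as $y\to y_0$, the left side of (17) is asymptotic to $2H''(y_0)\{H(y)-H(y_0)\}$, and hence to $H'(y)^2$. Dividing (17) by $H'(y)^2$ and letting $y\to y_0$ gives $1=1/(r-1)$. So $r=2$.

*Step 4: the Euclidean case.* For $r=2$ we have $\psi=W$, $\nabla^2H=I_{d-1}$, and $\rho$ is a constant $\sigma^2$. At $y=E(X_2,\dots,X_d)$, the equations (15) give $\operatorname{Cov}(W)=\sigma^2I_{d-1}$ and $\operatorname{Var}|W|^2=4(d-1)\sigma^4$. This is (3) for one hyperplane. Condition (L) is preserved by rotations of $X$, so (3) holds for all of them. ∎
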